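\documentclass[a4paper,12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{float}
\usepackage{array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}

\title{Self-Killing in the Werewolf Game with Minions:\\ Thresholds without the Honesty Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many werewolves are needed to win the Werewolf Game when players may lie and the roles of eliminated players stay hidden. The $n$ players include $d\ge1$ prophets and $k$ minions, who are humans that coordinate with the werewolves and pass the prophets' checks. We assume that $K=\lfloor k/d\rfloor$ tends to infinity, however slowly, and that $k\le n^{1-\eta}$ for a fixed $\eta>0$. Two night rules are compared. If the werewolves may kill only humans (minions included), their critical number is
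\[
n\cdot 2^{-(1+o(1))\log K/\log\log K}.
\]
If they may also kill one another, it lies between the orders $n/K$ and $n/K^{1/300}$. Above the critical range the citizens' winning probability tends to zero, and below it this probability is at least $1-(7/8)^d-o(1)$. Thus a sublinear number of werewolves defeats the prophets under either rule. Moreover, self-killing, which Wang argued to be dominated in the game without a prophet and under the honesty rule, can here raise the werewolves' winning probability from $o(1)$ to $1-o(1)$.
\end{abstract}

\newpage
\section{Introduction}
\subsection{Game Description}

In the \textit{Werewolf Game}, or \textit{Mafia Game}, a small \textit{werewolf group} hides inside a large \textit{citizen group}. The werewolves kill one player every night, and the survivors vote one player out every day. Some citizens are \textit{prophets}, who can check one player per night.

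A prophet's findings help only if they are believed, and the werewolf group has two familiar ways to prevent this. The first is to put forward false prophets. This is the usual job of the \textit{minion}, a human accomplice whom a check does not expose. The second is \textit{self-killing}, in which the werewolves choose a werewolf as their night victim. The two are related. If werewolves never kill werewolves, every night victim refutes all the false prophets who accused that player. Self-killing removes this evidence at the price of a werewolf. We measure what these two devices are worth in a large game.

\subsection{Literature Review}

The work closest to ours is of three kinds.
\begin{enumerate}
\item \textbf{The critical number of werewolves.} \textit{Braverman} et al.\ (2008) showed that without a prophet the game is balanced when the number of werewolves has order $\sqrt n$. \textit{Yao} (2008) and \textit{Migda\l} (2010) refined this result. \textit{Braverman} et al.\ also showed that one prophet raises the order to $n$. Their prophet is authenticated by dying, since roles are revealed at death, and their citizens use private messages. They proposed as a general principle that the informed side must have linear size once the other side gathers information at a rate comparable to the rate of play.
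\item \textbf{Hidden deaths and self-killing.} \textit{Wang} (2024) studied the game in which all messages are public and no role is ever revealed. That paper treats one prophet under an \textit{honesty rule}, which excludes false claims. It argues that self-killing is strictly dominated, both without a prophet and under the honesty rule. It closes by asking what happens with several prophets, without the honesty rule, and with additional roles.
\item \textbf{Equilibria and computation.} \textit{Bi} and \textit{Tanaka} (2016) computed equilibria against a restricted class of werewolf strategies. \textit{Carminati} et al.\ (2023) defined the value of a general hidden-role game and studied its complexity. We use their max--min notion with a coordinated adversary. \textit{Stock} and \textit{da Silva} (2026) simulated a model with prescribed behavior and perfectly informed prophets.
\end{enumerate}

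We take up \textit{Wang}'s three questions together, with the minion as the additional role. Let there be $n$ players, $m$ werewolves, $d\ge1$ prophets and $k\le n^{1-\eta}$ minions. Suppose that $K=\lfloor k/d\rfloor\to\infty$, and put $\ell=\log K/\log\log K$. Table~\ref{tab:results} lists our results for any fixed $\varepsilon>0$. In the middle column the citizens win with probability at least $1-(7/8)^d-o(1)$. In the right column they win with probability $o(1)$.

\begin{table}[H]
\centering
\caption{Summary of results}\label{tab:results}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{6cm}|c|c|}
\hline
\textbf{Rules} & \textbf{Citizens can win} & \textbf{Werewolves win}\\ \hline
Honesty rule, or dead werewolves identified (Claim~\ref{cl:linear}) & $m=o(n)$ & $m>n/2$ (trivial)\\ \hline
Lying, hidden deaths, no self-killing (Theorem~\ref{thm:ban}) & $m\le n\,2^{-(1+\varepsilon)\ell}$ & $m\ge n\,2^{-(1-\varepsilon)\ell}$\\ \hline
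Lying, hidden deaths, self-killing (Theorem~\ref{thm:self}) & $m=o(n/K)$ & $m\ge n/K^{1/300}$\\ \hline
\end{tabular}
\end{table}

The second row is sharp, including the constant in the exponent. It shows that the linear law fails against one prophet as soon as the number of minions grows, even though the citizens need not eliminate any minion. Private channels do not restore it. The third row shows that self-killing lowers the threshold further by a power of $K$. We do not determine this power exactly. We know of no earlier result that places the critical number in a game with an ordinary prophet strictly between $\sqrt n$ and $n$, or that shows self-killing to affect its order.

\section{Background of the Werewolf Game}

\subsection{Role Set Configuration and Role Assignment}

The players occupy fixed seats $[n]=\{1,\dots,n\}$. The roles in Table~\ref{tab:roles} are dealt uniformly at random, and their numbers are common knowledge.

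\begin{table}[H]
\centering
\caption{The four roles}\label{tab:roles}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Role} & \textbf{Number} & \textbf{Group} & \textbf{Result when checked}\\ \hline
Werewolf & $m\ge1$ & Werewolf & Werewolf\\ \hline
Minion & $k$ & Werewolf & Human\\ \hline
Prophet & $d\ge1$ & Citizen & Human\\ \hline
Villager & $n-m-k-d$ & Citizen & Human\\ \hline
\end{tabular}
\end{table}

Each citizen initially knows only their own role and has independent private coins. The werewolf group knows the seats of all werewolves and minions and acts as a single player. It is not told who the prophets are.

All asymptotic statements refer to a sequence of role sets such that, for some fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:standing}
K:=\lfloor k/d\rfloor\to\infty,\qquad k\le n^{1-\eta}.
\end{equation}
Logarithms are natural, $\ell=\log K/\log\log K$, and \textit{with high probability} means with probability $1-o(1)$. By passing to subsequences, we assume in the proofs that $d$ is constant or that $d\to\infty$. In the first case implied constants may depend on $d$. Note that $e^{O(\ell)}=n^{o(1)}$.

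\subsection{Gameplay Process}

A round is a night followed by a day. At night the werewolf group chooses one living player to die, and each living prophet privately checks one living player. During the day all living players simultaneously announce arbitrary public messages and then simultaneously vote. The player with the most votes is eliminated, and ties are broken at random. No role is revealed. The citizen group wins as soon as no werewolf is alive, and the werewolf group wins as soon as no citizen is alive. For $k=0$ these are the rules of \textit{Wang} (2024). When $k\le n^{1/2-\eta}$, our results also hold if the citizens must eliminate the minions as well; see the Appendix.

\textit{Self-killing} means choosing a werewolf as the night victim. Minions are human and may be night victims whether or not self-killing is permitted.

A citizen strategy prescribes, for every seat and after every history, the behavior of a villager and of a prophet in that seat. The \textit{value} of the game is
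\[
\sup_{\text{citizen strategies}}\ \ \inf_{\text{werewolf group strategies}}\ \Pr(\text{the citizen group wins}).
\]
We write $V_0$ for the value when self-killing is forbidden and $V_1$ for the value when it is permitted.

We use two simple facts. First, if werewolves ever form a strict majority of the living, their group wins by killing and voting out citizens. Second, while citizens form a strict majority, they can vote out a player drawn from any publicly specified rational distribution. Everyone announces a residue modulo a common denominator, a missing residue counts as zero, and the sum selects the player. The citizens' residues are uniform, so the sum is uniform whatever the werewolf group does. This lottery is due to \textit{Braverman} et al.\ (2008).

\subsection{Reduction to a Game of Lists}

The \textit{list game} has two sides, the \textit{pack} and the \textit{town}. It is played on a set of $N$ people with a public family $(W_z)_{z\in Y}$ of subsets, called \textit{lists}. The pack secretly selects an index $y\in Y$. In each round the pack publicly removes a living person, and then the town does. If self-killing is forbidden, the pack may not remove a member of $W_y$. The game stops when the living set is disjoint from $W_y$ or contained in it.

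A \textit{takeover} occurs if at some moment more than half of the living belong to $W_y$. We regard a pure town strategy as defined after every sequence of removals. When proving that a takeover occurs we may then ignore the stopping rule, because a play that would reach a takeover cannot stop earlier without one.

The next two claims connect the two games. Both are proved in the Appendix.

\begin{claim}\label{cl:sim}
Suppose there are at most $K$ lists on $[n]$, each of size exactly $m$, and a deterministic removal rule for the pack with the following property. For $y$ uniform on $Y$, a takeover occurs with probability at least $1-\beta$ against every pure town strategy. Then the Werewolf Game with the same night rule has value at most $\beta$.

This remains true if players have private channels and the prophets are told at the outset the seats of all werewolves and all prophets.
\end{claim}

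\begin{claim}\label{cl:short}
Suppose $m=o(n)$. Under either night rule, the citizens can use the first $\lfloor 7n/16\rfloor$ rounds to produce a public \emph{shortlist} of $O(K)$ sets of living players, each of size at most $m$, with the following property. Whatever the werewolf group does, with probability at least $1-(7/8)^d-o(1)$ either the citizens have already won or the set of living werewolves is on the shortlist.
\end{claim}

\section{Game without Self-Killing}

\begin{theorem}\label{thm:ban}
Assume \eqref{eq:standing} and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m\le n\,2^{-(1+\varepsilon)\ell}$, then $V_0\ge 1-(7/8)^d-o(1)$.
\item[(b)] If $m\ge n\,2^{-(1-\varepsilon)\ell}$, then $V_0\to0$.
\end{enumerate}
\end{theorem}

The quantity $\ell$ counts how often the werewolves can double their share of the population. Their secret $y$ carries $\log K$ units of information. If their night victims give away much less than $\log\log K$ units per doubling, the town has a useful chance of guessing a minority that contains every werewolf. If the victims give away more, the secret is used up after about $\ell$ doublings.

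\subsection{Strategy of the Citizen Group}

Say that the town \textit{wins safely} if all of $W_y$ is removed and, at every moment until then, at least $N^{1-\eta/2}$ people are alive and fewer than a third of them belong to $W_y$.

\begin{claim}\label{cl:town}
Let $n/8\le N\le n$. Suppose there are $L=O(K)$ lists, each of size at most $\rho N$, where $\rho=8\cdot2^{-(1+\varepsilon)\ell}$, and that self-killing is forbidden. Then the town has a behavior strategy with rational probabilities that wins safely with probability $1-o(1)$, uniformly over the lists, the index $y$ and the pack's strategy.
\end{claim}

\begin{pf}
With a safe win as the town's payoff, the list game is a finite zero-sum game with perfect recall and payoffs $0$ and $1$. The town therefore has a rational optimal mixed strategy, and by the theorem of \textit{Kuhn} (1953) an equivalent behavior strategy. By the minimax theorem it suffices to answer each fixed mixed strategy of the pack, which includes a law for $y$. Fix such a strategy. All estimates below are uniform.

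Choose a constant $\delta\in(0,1/20]$ such that $\theta=\frac12-2\delta$ satisfies $1/\theta<2^{1+\varepsilon/2}$. Put
\[
q=\frac{(\log\log K)^2}{\log K},\qquad J=\lceil2\ell\rceil .
\]
Then $1/q=o(\ell)$, $\log(1/q)\sim\log\log K$ and $J=o(\log K)$.

The town plays up to $J$ stages. At the start of a stage let $U$ be the living set, let $u=|U|$, and let $\mu$ be the conditional law of $y$ given the public history. The history includes whether the game has stopped. Call $B\subseteq U$ a \textit{target} if
\[
|B|\le(\tfrac12-\delta)u\qquad\text{and}\qquad \mu\{z:W_z\cap U\subseteq B\}\ge q .
\]
\begin{itemize}
\item If there is a target $B$, the town plays a \textit{guessing stage} of $\lfloor(\frac12-\delta)u\rfloor$ rounds. It removes members of $B$ as long as any is alive, and arbitrary people afterwards.
\item Otherwise it plays a \textit{random stage} of $\lfloor(1-\theta^2)u/2\rfloor$ rounds, removing a uniformly random living person each day.
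\end{itemize}
Every stage leaves at least $2\delta u$ people. So at least $(2\delta)^JN=n^{1-o(1)}$ people are alive throughout, as a safe win requires.

\medskip\noindent\textit{Step 1: there are few guessing stages.}
Each guessing stage stops the game with conditional probability at least $q$. The expected number of such stages is therefore at most $1/q$, and with high probability there are $o(\ell)$ of them.

\medskip\noindent\textit{Step 2: random stages are informative.}
For any stage, let $F$ be the set of indices $z$ such that $W_z$ contains none of the night victims of that stage. Since self-killing is forbidden, $y\in F$. Call the stage \textit{informative} if $\mu(F)<q$.

Consider a random stage, and put
\[
\pi_t=\prod_{i=1}^t\Bigl(1-\frac1{u-2i+1}\Bigr).
\]
At the end of the stage this product equals $\theta+o(1)$, so it exceeds $1/3$ throughout. Fix $X\subseteq U$, and let $X_t$ be the number of its members alive after $t$ rounds. Follow the process $X_t/\pi_t$, but freeze it at its latest value when the pack chooses a victim in $X$ or the game stops. This is a martingale with at most $u/2$ steps, each of size at most $3$. By Azuma's inequality, its final value is below $|X|-\delta u/2$ with probability at most $e^{-\delta^2u/36}$.

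Apply this bound to all sets $X$ that are the intersection of $U$ with a union of lists. There are at most $2^L$ of them, while $L=O(n^{1-\eta})$ and $u\ge n^{1-o(1)}$. Hence with high probability no such deviation occurs in any of the $J$ stages.

On this event, take a completed random stage and let $X=U\cap\bigcup_{z\in F}W_z$. The pack chose no victim in $X$, and at most $\theta^2u+2$ people survive the stage. Therefore
\[
|X|\le\frac{\delta u}2+\frac{\theta^2u+2}{\theta+o(1)}\le(\tfrac12-\delta)u .
\]
As $X$ is not a target, $\mu(F)<q$. So with high probability every completed random stage is informative.

\medskip\noindent\textit{Step 3: there are few informative stages.}
We follow the posterior, as in the theory of repeated games of \textit{Aumann} and \textit{Maschler} (1995). Let $\mu_j$ be the conditional law of $y$ given the public history through stage $j$, and let $I_j$ indicate that stage $j$ is informative. After the game stops, put $\mu_j=\mu_{j-1}$ and $I_j=0$. Define
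\[
Q_j=q^{-I_j}\,\frac{\mu_{j-1}(y)}{\mu_j(y)} .
\]
Given the history through stage $j$, the expectation of $Q_j$ is $q^{-I_j}\mu_{j-1}(\operatorname{supp}\mu_j)$. This is at most $1$, because $\mu_j$ is supported on the set $F$ of that stage. Also
\[
\log\frac1q\,\sum_{j=1}^JI_j=\sum_{j=1}^J\log Q_j+\log\frac{\mu_J(y)}{\mu_0(y)}\le\sum_{j=1}^JQ_j+\log\frac1{\mu_0(y)} .
\]
We have $\E\sum_jQ_j\le J=o(\log K)$ and $\E[1/\mu_0(y)]\le L$. By Markov's inequality, the right side is at most $(1+o(1))\log K$ with high probability. Thus $\sum_jI_j\le(1+o(1))\ell$.

By Steps 1--3, with high probability the town begins at most $(1+o(1))\ell$ random stages and $o(\ell)$ guessing stages. Their total is less than $J$, so the game stops within these stages.

\medskip\noindent\textit{Step 4: the share of $W_y$ stays small.}
Let $\Pi$ be the product of the factors $1-1/w$ over all days of random stages so far, where $w$ is the number of people alive on the day in question. The number of living members of $W_y$, divided by $\Pi$, is a nonnegative supermartingale. With probability at least $1-1/\ell$ it never exceeds $\ell\rho N$. In that case, when $v$ people are alive, the share of $W_y$ among them is at most $\ell\rho\cdot N\Pi/v$.

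The quantity $N\Pi/v$ starts at $1$. A completed random stage multiplies it by at most $(\theta+o(1))/\theta^2\le2^{1+\varepsilon/2}$. Any other stage, or part of a stage, multiplies it by at most $1/(2\delta)$. So with high probability the share of $W_y$ never exceeds
\[
\ell\rho\cdot2^{(1+\varepsilon/2)(1+o(1))\ell}\,(2\delta)^{-o(\ell)}=2^{-(\varepsilon/2-o(1))\ell}<\tfrac13 .
\]
The game then stops with $W_y$ removed, and the win is safe.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:ban}(a)]
The citizens form the shortlist of Claim~\ref{cl:short}, which leaves $N\ge n/8$ players. They then use the lottery to play the strategy of Claim~\ref{cl:town} on it. Suppose the set of living werewolves is on the shortlist. While the conditions of a safe win hold, the citizens form a strict majority, since $k=o(N^{1-\eta/2})$. The lottery is then enforced, and the behavior of the werewolf group amounts to a randomized pack strategy. So with conditional probability $1-o(1)$ every werewolf is eliminated.
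\end{pf}

\subsection{Strategy of the Werewolf Group}

The pack will repeatedly kill a set containing just under half of the living. The town may try to spoil a future set by arranging that it contains a majority of the survivors. To prevent this, the pack draws its sets along a secret path in a tree.

Fix $\delta\in(0,1/4)$ with $\frac12+2\delta<2^{-(1-\varepsilon/2)}$, and put
\[
R=\lfloor\log K\rfloor,\quad D=\lfloor\ell\rfloor,\quad h=\lceil3/\delta^5\rceil,\quad s=\Bigl\lceil1+D\log\frac1{2\delta}\Bigr\rceil .
\]
Take the rooted tree of depth $D$ in which every internal node has $R$ children. Its set $Y$ of leaves has size $R^D\le K$, and it has at most $2K$ nodes. Each node $v$ other than the root will carry a set $Z_v\subseteq[n]$. Let $A_v$ consist of the people outside every set on the path from the root to $v$, including $Z_v$. For the root, $A_v=[n]$.

Call a node $v$ \textit{heavy} for $U\subseteq[n]$ if $|Z_v\cap U|>(\frac12-\delta)|U|$. Call it \textit{exposed} for $U$ if there is $U'\subseteq U$ with $|U'|\ge4\delta^2|U|$ for which at least $h$ children of $v$ are heavy. The next claim is a variant of the standard fact that random sets make good samplers; see \textit{Zuckerman} (1997).

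\begin{claim}\label{cl:tree}
If $m\ge n\,2^{-(1-\varepsilon)\ell}$, then for large $K$ the sets $Z_v$ can be chosen so that:
\begin{enumerate}
\item[(i)] $|A_y|\le m$ for all but an $o(1)$ fraction of the leaves $y$;
\item[(ii)] no node is heavy for $[n]$;
\item[(iii)] for every $U$ with $|U|\ge(2\delta)^Dn$, fewer than $s$ nodes are exposed for $U$.
\end{enumerate}
\end{claim}

\begin{pf}
Put each person in each $Z_v$ independently with probability $\frac12-2\delta$. We show that each property holds with high probability. Property (i) follows from Markov's inequality, as $\E|A_y|=n(\frac12+2\delta)^D=o(m)$. By Hoeffding's inequality, (ii) fails with probability at most $2Ke^{-2\delta^2n}$.

Suppose that $U$ has size $u\ge(2\delta)^Dn$ and has $s$ exposed nodes. For the $j$th of them take a witness $U'_j$ and a set $H_j$ of $h$ children that are heavy for $U'_j$. The sets $H_j$ are disjoint. Mark a pair $(x,j)\in U\times[s]$ if $x$ lies in more than $(\frac12-\frac32\delta)h$ of the sets $Z_w$ with $w\in H_j$. An average member of $U'_j$ lies in more than $(\frac12-\delta)h$ of these sets, so $(x,j)$ is marked for at least a $\delta/2$ fraction of the $x\in U'_j$. In total at least $2\delta^3us$ pairs are marked.

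For fixed $U,H_1,\dots,H_s$, the $us$ pairs are marked independently, each with probability at most $e^{-\delta^2h/2}$. The probability of at least $2\delta^3us$ marks is therefore at most
\[
2^{us}e^{-\delta^5hus}\le e^{-2us}.
\]
There are at most $(en/u)^u\le e^{us}$ choices of $U$. There are at most $(2K)^{hs}\le e^{us/2}$ choices of the $H_j$, because $u\ge n^{1-o(1)}$. Summing $e^{-us/2}$ over these values of $u$ gives $o(1)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:ban}(b)]
Take the sets of Claim~\ref{cl:tree}. For a leaf $y$, let $y_0,y_1,\dots,y_D=y$ be the path from the root. If $|A_y|\le m$, let $\tau\ge1$ be the least index with $|A_{y_\tau}|\le m$, and choose a list of size exactly $m$ with
\begin{equation}\label{eq:sandwich}
A_{y_\tau}\subseteq W_y\subseteq A_{y_{\tau-1}} .
\end{equation}
For the remaining $o(1)$ fraction of leaves, choose any list of size $m$ and let the pack play in any legal way.

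Fix a pure town strategy. For every leaf $y$ consider the following process, which starts from $U_0=[n]$ and makes no reference to the lists. Stage $i\in\{1,\dots,D\}$ \textit{fails} if $y_i$ is heavy for $U_{i-1}$, and the process then ends. Otherwise the pack removes the lowest-numbered living member of $Z_{y_i}$ each night. The stage ends when a round is about to begin with no such member left, and $U_i$ is the living set at that time. This takes at most $(\frac12-\delta)|U_{i-1}|$ rounds, so
\[
|U_i|\ge2\delta|U_{i-1}|\qquad\text{and}\qquad U_i\subseteq A_{y_i}.
\]
The process through stage $i$ is determined by the node $y_i$.

Now let $y$ be uniform. Stage 1 does not fail, by (ii). For $i\ge2$ put $j=\max(i-3,0)$, and condition on a value of $y_j$ for which $U_j$ is reached. The node $y_{i-1}$ is then uniform among $R^2$ nodes, or among $R$ nodes if $i=2$. By (iii), it is exposed for $U_j$ with probability at most $s/R^2$, or $s/R$ if $i=2$. Suppose that it is not exposed and that stage $i$ is reached. Since $|U_{i-1}|\ge4\delta^2|U_j|$, fewer than $h$ of its children are heavy for $U_{i-1}$. Given $y_{i-1}$, stage $i$ then fails with probability at most $h/R$. Altogether some stage fails with probability at most
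\[
\frac sR+\frac{Ds}{R^2}+\frac{Dh}R=O\Bigl(\frac1{\log\log K}\Bigr).
\]

In the list game the pack follows this process through stage $\tau-1$, and plays in any legal way after that or after a failure. By \eqref{eq:sandwich} it never removes a member of $W_y$. If no stage of the process fails, then $y_\tau$ is not heavy for $U_{\tau-1}$. More than half of $U_{\tau-1}$ then lies in $A_{y_{\tau-1}}\setminus Z_{y_\tau}=A_{y_\tau}\subseteq W_y$, which is a takeover. Claim~\ref{cl:sim} gives $V_0\to0$.
\end{pf}

\section{Game with Self-Killing}

\subsection{Game without the Honesty Rule}

In the preceding construction the werewolves must avoid every set that the pack kills, so one correct guess by the town can be fatal. With self-killing they only need to avoid these sets somewhat more often than other people do. A bounded amount of secrecy per stage is then enough.

\begin{theorem}\label{thm:self}
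Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] If $m=o(n/K)$, then $V_1\ge1-(7/8)^d-o(1)$.
\item[(b)] If $m\ge nK^{-1/300}$, then $V_1\to0$.
\end{enumerate}
\end{theorem}

\begin{pf}
For (a), the sets on the shortlist of Claim~\ref{cl:short} together contain $O(Km)=o(n)$ players. The citizens vote all of them out in $o(n)$ rounds, during which they keep their majority.

For (b), write $\kl(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. We use the numerical bounds
\begin{align}
\kl(\tfrac1{31},\tfrac1{16})&=\log\tfrac{32}{31}-\tfrac1{31}\log2>0.0093>\tfrac1{300}\log16,\label{eq:num1}\\
\kl(\tfrac14,\tfrac1{16})&=\tfrac14\log4+\tfrac34\log\tfrac45>0.179,\qquad \tfrac1{16}\log16<0.174.\label{eq:num2}
\end{align}

\medskip\noindent\textit{The lists.}
Let $T$ be the largest integer with $16^{2T}\le K$, and let $Y=[16]^{2T}$. Give each person in $[n]$ a word from $Y$, using each word at most $2n/16^{2T}$ times. For $y\in Y$, let $S_y$ be the set of people whose word agrees with $y$ in at most $2T/31$ coordinates. The Chernoff bound, \eqref{eq:num1} and $K<16^{2T+2}$ give
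\[
|S_y|\le2n\,e^{-0.0093\cdot2T}\le nK^{-1/300}\le m
\]
for large $K$. Let $W_y$ be any set of size $m$ containing $S_y$.

\medskip\noindent\textit{Balanced coordinates.}
Call a coordinate \textit{balanced} for $U$ if no symbol occurs in that coordinate for more than a quarter of the members of $U$. For large $T$,
\begin{equation}\label{eq:balanced}
|U|\ge ne^{-0.175T}\quad\Longrightarrow\quad\text{fewer than $T$ coordinates are unbalanced for $U$.}
\end{equation}
This follows by a standard entropy argument, familiar from \textit{Raz} (1998). The word of a uniform member of $U$ has entropy at least $2T\log16-0.175T-\log2$. By \eqref{eq:num2}, an unbalanced coordinate has entropy at most $\log16-0.179$. By subadditivity, the number of unbalanced coordinates is at most $(0.175T+\log2)/0.179<T$.

\medskip\noindent\textit{The pack's rule.}
The pack plays $T$ stages. At the start of a stage it takes the first unused coordinate $i$ that is balanced for the living set, and gives up if there is none. Each night it removes the lowest-numbered living person whose $i$th symbol is $y_i$, whether or not that person belongs to $W_y$. The stage ends when a round is about to begin with no such person left.

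Fix a pure town strategy and let $y$ be uniform. At the start of any stage, the play so far is determined by the used coordinates of $y$. The unused coordinates are therefore still independent and uniform. Let $f$ be the fraction of the living whose $i$th symbol is $y_i$ at the start of the stage. Then $0\le f\le\frac14$, and $f$ has conditional mean $\frac1{16}$. The stage multiplies the population by at least $1-2f\ge16^{-f}$.

By Kolmogorov's maximal inequality for martingales, with high probability all partial sums of the differences $f-\frac1{16}$ are at most $T^{2/3}$. On this event, by \eqref{eq:num2}, the population after every stage is at least
\[
n\,16^{-T/16-T^{2/3}}\ge ne^{-0.175T}.
\]
Fewer than $T$ of the $2T$ coordinates have been used before any stage. So by \eqref{eq:balanced} the pack never gives up.

Condition on any play in which all $T$ stages are completed. Every survivor disagrees with $y$ in all $T$ used coordinates. A given survivor's total number of agreements is thus binomial with parameters $T$ and $\frac1{16}$. Its mean is $2T/32$, so it exceeds $2T/31$ with probability $o(1)$. By Markov's inequality, with high probability more than half of the survivors lie in $S_y\subseteq W_y$. Claim~\ref{cl:sim} gives $V_1\to0$.
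\end{pf}

\subsection{Game under the Honesty Rule or with Identified Deaths}

The sublinear thresholds require both lying and hidden deaths.

\begin{claim}\label{cl:linear}
Assume \eqref{eq:standing} and $m=o(n)$. Suppose that nobody can falsely claim to be a prophet, or that it is announced after each elimination whether the player was a werewolf. Then, under either night rule, the value is at least $1-(7/8)^d-o(1)$.
\end{claim}

\begin{pf}
The proof of Claim~\ref{cl:short} applies unchanged. In the first case only true prophets issue the reports used there, so the shortlist contains no false set. In the second case, as long as two sets on the shortlist disagree about a living player, the citizens vote that player out and discard the sets that were wrong. This takes $O(K)=o(n)$ rounds. In either case they then vote out the living members of a remaining set, which takes at most $m$ further rounds.
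\end{pf}

\subsection{Example}

Theorems~\ref{thm:ban}(a) and~\ref{thm:self}(b) overlap, since $2^{2\ell}=K^{o(1)}$.

\begin{corollary}\label{cor}
Assume \eqref{eq:standing}. If $d\to\infty$ and $nK^{-1/300}\le m\le n\,2^{-2\ell}$, then $V_0\to1$ and $V_1\to0$.
\end{corollary}

For instance, take $\lceil\log n\rceil$ prophets, $\lceil n^{1/3}\rceil$ minions and $\lceil n^{0.999}\rceil$ werewolves. One citizen strategy wins with high probability against every opponent who never kills a werewolf at night. This includes every opponent who spares all members of their own group. Yet every citizen strategy loses with high probability to a suitable opponent who uses self-killing.

\section{Conclusion}

Under \eqref{eq:standing}, with lying and hidden deaths, the effect of the prophets is governed by the number $K$ of minions per prophet. At the threshold, $\log(n/m)$ is asymptotic to $\log2\cdot\log K/\log\log K$ without self-killing, and has order $\log K$ with it. By the last sentence of Claim~\ref{cl:sim}, neither private channels nor fully informed prophets change these conclusions.

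Three questions remain open.
\begin{enumerate}
\item \textbf{The exponent with self-killing.} Is the critical number $nK^{-\gamma+o(1)}$ for a constant $\gamma$? Theorem~\ref{thm:self} would place $\gamma$ in $[1/300,1]$. We have not optimized the constants $1/300$ and $7/8$.
\item \textbf{Protected minions.} The strategy behind Theorem~\ref{thm:ban}(b) kills some minions at night. Is the threshold the same if this is forbidden too?
\item \textbf{No minions.} Our theorems do not cover $k=0$. Does self-killing change the limiting value of that game once the honesty rule is dropped?
\end{enumerate}

\section*{Appendix}

\subsection*{Proof of Claim~\ref{cl:sim}}

\textit{Braverman} et al.\ (2008) let the werewolves imitate villagers. We let the werewolf group also imitate one team of prophets for each false list. The group must do so without knowing where the true prophets sit.

Fix a citizen strategy and consider the following experiment. Choose $(P_z)_{z\in Y}$ uniformly among all families of pairwise disjoint $d$-subsets of $[n]$ such that $P_z\cap W_z=\emptyset$ for every $z$. Such families exist, because $|Y|d\le k\le n-m$. Independently choose a uniform $y\in Y$ and a uniform permutation $\phi$ of $[n]$. Form a set $M$ of size $k$ by taking $\bigl(\bigcup_{z\ne y}P_z\bigr)\setminus W_y$ and adding a uniformly chosen set of elements from outside $W_y\cup\bigcup_zP_z$. Seat the werewolves at $\phi(W_y)$, the minions at $\phi(M)$ and the prophets at $\phi(P_y)$. Since $\phi$ is uniform and independent of the rest, this is a uniform deal of the roles.

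Let $\Gamma=(\phi,y,M,(P_z)_{z\ne y})$. For a given $\Gamma$, the joint probability of $(\Gamma,P_y)$ is the same for every $d$-subset $P_y$ of $[n]\setminus(W_y\cup M)$. So $\Gamma$ is conditionally independent of the prophets' seats, given the seats of the werewolves and the minions. The werewolf group can therefore draw $\Gamma$ from its conditional law after the deal, and the result has exactly the law of the experiment.

For $z\ne y$, every seat in $\phi(P_z)$ belongs to the werewolf group. Its occupant behaves as the citizen strategy prescribes for a prophet in that seat, making imaginary checks that are answered according to $\phi(W_z)$. All other members of the group behave as villagers. This applies to votes as well as messages. The night victims are chosen by the pack's rule for $y$, transported by $\phi$. After a takeover the group stops pretending and wins.

Until then, the behavior of all players can be described without mentioning $y$. For \emph{every} $z$, the seats in $\phi(P_z)$ act as prophets whose checks are answered by $\phi(W_z)$, and all other seats act as villagers. Let $\omega$ consist of $\phi$, the whole family $(P_z)$, the coins used at each seat and the tie-breaking coins. Then $\omega$ is independent of $y$. For fixed $\omega$, each day's elimination is a function of the earlier eliminations, so it defines a pure town strategy. Given $\omega$, a takeover therefore occurs with probability at least $1-\beta$.

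Private messages would also be functions of $\omega$ and the earlier eliminations. If prophets are informed at the outset, the imaginary prophets of $\phi(P_z)$ are given $\phi(W_z)$ and $\phi(P_z)$. The argument is otherwise the same. \hfill$\square$

\subsection*{Proof of Claim~\ref{cl:short}}

Put $t_0=\lfloor7n/16\rfloor$. In the first $t_0$ rounds all citizens vote against the highest living seat, and they are silent before day $t_0$. At least $n/8$ players are alive throughout and $m+k=o(n)$, so the citizens control the vote. If the last werewolf dies early, the citizens have won, and for the analysis we let the rounds continue.

Condition on the seats and coins of the werewolf group. Prophets and villagers behave identically in public before day $t_0$. The conditioning therefore fixes all eliminations in these rounds. It also fixes the group's messages on day $t_0$, because announcements are simultaneous. The prophets' seats remain a uniform sample of the citizens' seats.

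\medskip\noindent\textit{Checking.}
Each prophet privately draws independent uniform numbers $\xi_x\in[0,1]$ for all seats $x$. Each night they check the living unchecked player with the smallest $\xi_x$, if there is one. For simplicity, their own seat also takes up a night.

Divide the first $Gb$ nights into $G$ blocks of length $b=\lfloor t_0/G\rfloor$. Let $u_j=n-2(j-1)b$ be the population at the start of block $j$. Since
\[
\int_0^{7/16}\frac{dt}{1-2t}=\frac12\log8>1.03,
\]
we can fix $G$ so that $\sum_jb/u_j\ge1.02$ for large $n$. Split $[0,1]$ into consecutive intervals $E_1,\dots,E_G$, where $E_j$ has length at most $b/(1.02u_j)$. By Chebyshev's inequality, with high probability, for every $j$ at most $b$ of the players alive at the start of block $j$ have $\xi_x\in E_j$. By induction, after block $j$ a living prophet has then checked every living player with $\xi_x\in E_1\cup\dots\cup E_j$. So a given prophet is alive on day $t_0$ with some living player unchecked only with probability $o(1)$.

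\medskip\noindent\textit{Reporting.}
On day $t_0$, each living prophet who has checked all living players issues a \textit{report}. It claims the role of prophet, names the living werewolves, and carries a uniform random tag in $[n^2]$. Each player may issue one report, and reports naming more than $m$ players are ignored.

Everyone now runs the following procedure, whose counters resemble those of \textit{Misra} and \textit{Gries} (1982). Put $c=k+d$ and start with an empty \textit{panel}. Process the reporters by increasing tag, breaking ties by seat. A reporter $x$ is rejected if more than half of the current panel members named $x$. Otherwise $x$ is admitted: each member who did not name $x$ receives a strike, members with $c$ strikes leave, and $x$ joins with no strikes. The procedure has three properties.

First, an admitted prophet never leaves. Each of their strikes comes from a different reporter who is not a werewolf, and at most $k+d-1$ other reporters are of this kind.

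Second, the panel always has fewer than $10c$ members. Its size grows by at most one per admission. Suppose that it reaches $10c$, and consider the period since it last had $5c$ members. This period contains $a\ge5c$ admissions, each of which causes at least $5c/2$ strikes. At most $5c+a\le2a$ players sit on the panel during the period, and each receives at most $c$ strikes. Thus $5ac/2\le2ac$, a contradiction.

Third, a given prophet reports and is rejected with probability $o(1)$. To see this, condition also on the seats and coins of the other prophets, which fixes all other reports. With probability at least $1-1/n$ the prophet's tag differs from all other tags. Given such a tag, the panel at the prophet's turn is fixed, and at most $2m$ seats are named by more than half of its members. The prophet's seat is still uniform among $n-m-k-d+1$ seats. The probability in question is therefore at most
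\[
\frac1n+\frac{2m}{n-m-k-d+1}=o(1).
\]

\medskip\noindent\textit{The shortlist.}
We have shown that the expected number of prophets who are alive on day $t_0$ but absent from the final panel is $o(d)$. The number of living prophets is hypergeometric, with $d$ draws and success proportion at least $\frac18-o(1)$.

If $d$ is constant, take all sets reported by members of the final panel. There are fewer than $10c=O(K)$ of them. The true set is among them with probability at least $1-(7/8)^d-o(1)$.

If $d\to\infty$, take the sets reported by at least $d/10$ members of the final panel. There are at most $100c/d=O(K)$ of them. By Chebyshev's and Markov's inequalities, with high probability at least $d/10$ prophets are on the panel, and they all report the true set.

In both cases, delete from these sets the player voted out on day $t_0$. \hfill$\square$

\subsection*{When the Minions Must Also Be Eliminated}

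Suppose that $k\le n^{1/2-\eta}$ and that the citizens win only when the whole werewolf group is dead. The werewolf strategies are unaffected, since they produce a takeover.

Each citizen strategy above, when it succeeds, removes all werewolves while at least $N^{1-\eta/2}$ players are alive, where $N=n-2t_0$. Let the citizens follow it, extended arbitrarily, until a round first ends with fewer players than this. Call their number $v_0$, and note that $k=o(\sqrt{v_0})$. From then on the citizens vote out uniformly random players.

A round that starts with $w$ players multiplies the expected number of minions by at most $\frac{w-2}{w-1}\le\sqrt{(w-2)/w}$. So the number of minions divided by $\sqrt v$, where $v$ is the population at the end of a round, is a nonnegative supermartingale as long as the citizens control the vote. With probability at least $1-10k/\sqrt{v_0}=1-o(1)$ it stays below $1/10$. In that case the citizens keep their majority, and no minion is left once $v\le100$.

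\end{document}
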